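# The Price of Column Ceilings in Row-by-Row (0,1)-Matrix Completion under Majorization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Valley filling builds a $(0,1)$-matrix with prescribed row sums one row at a time. It never looks ahead, yet it makes the sum of a base vector and the column sum vector least in majorization. Mo, Chen, You, and Qiu proved this and asserted that the rule extends to ceilings on the column sums. We show that no rule without lookahead does. We then determine how much the ceilings must be enlarged for such a rule to compete with the optimum under the original ceilings. With $n\ge2$ columns, matching the optimum takes exactly the factor $n$ in the worst case, and exactly the factor $2$ for a constant base vector. For a zero base vector and a factor $\alpha\in[1,2]$, the best asymptotic approximation ratio is exactly $1+(2-\alpha)(n-1)$. Over all $n$ and all nonnegative base vectors, the factor needed for an asymptotic ratio $1+\varepsilon<2$ lies between $1/(2\varepsilon)$ and $\lceil1/\varepsilon\rceil+4$. The lower bounds also hold for fractional and randomized rules. The upper bounds come from deterministic algorithms in which peak shaving selects the columns that valley filling may use.

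*Index Terms:* Integer matrix completion, majorization, online algorithms, resource augmentation.

## I. Introduction

Gale [2] and Ryser [3] used majorization to decide whether a $(0,1)$-matrix with given line sums exists. Mo, Chen, You, and Qiu [1] used the same order to compare completions. Given row sums $r$, they optimized the column sum vector $x$ in two ways: flattening $b+x$ for a base vector $b$, and flattening $c-x$ subject to $x\le c$ for a ceiling vector $c$. "Valley filling" solves the first problem and "peak shaving" solves the second. Both rules fix each row without reading the later row sums. In electric vehicle (EV) charging, each driver can therefore receive a final schedule immediately, at no loss of optimality.

A charging facility usually has both a base load and capacity limits. This leads to the problem

$$
\begin{aligned}
\text{minimize}_{\prec}\quad & b+x\\
\text{subject to}\quad & [a_{ij}]\in\{0,1\}^{m\times n},\quad \sum_j a_{ij}=r_i,\quad x_j=\sum_i a_{ij}\le c_j .
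\end{aligned}\tag{1}
$$

According to [1, Section VI-C], valley filling still solves Problem (1) if it skips the columns that are full. A $4\times3$ example shows that this rule can fail even to finish the matrix. The main theorems of [1] are unaffected, but the example raises the question of how far row-by-row completion can be extended.

We answer it by allowing a row-by-row algorithm the ceilings $\alpha c$, while the benchmark keeps the ceilings $c$. The difficulty is a conflict between the two rules of thumb. Flatness favors low columns, whereas feasibility requires saving scarce columns for long rows that may never arrive. Our contributions are as follows.

▷ In Section IV, we prove lower bounds for all row-by-row algorithms. Matching the optimum can require $\alpha=n$. For fixed $\alpha<2$, the worst-case approximation ratio is linear in $n$. For every $\alpha$, it exceeds $1+1/(2\alpha)$ for a suitable $n$.

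▷ In Section V, we give two algorithms. The first matches the optimum with a factor determined by the number of distinct base values. The second attains the ratio $1+1/q$, up to rounding, with the factor $q+4$, for every integer $q\ge2$.

▷ In Section VI, we compare the bounds. They coincide for exact optimality, and for $\alpha\le2$ with zero base. For the ratio $1+\varepsilon$, they are asymptotically within a factor of two.

Section II reviews related work, Section III states the model, and Section VII concludes. The proofs are in the Appendix.

*Notation.* Let $\mathbb N=\{0,1,\dots\}$, $\underline n=\{1,\dots,n\}$, and $s^+=\max\{s,0\}$. For $U\subseteq\underline n$, write $U^c=\underline n\setminus U$ and $x(U)=\sum_{j\in U}x_j$. The $k$th largest element of $x$ is $x_{[k]}$, and $S_k(x)=x_{[1]}+\dots+x_{[k]}$. Inequalities and rounding act on vectors elementwise.

## II. Related Works and Preliminaries

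### A. Optimal (0,1)-Matrix Completion

The feasible column sum vectors of Problem (1) are the integer points of a base polyhedron. A least objective value therefore exists; see Tamir [4] and Frank and Murota [5]. When all row sums are known, it can be computed by convex-cost network flow. The obstacles in this paper concern information rather than computation.

The closest work is [1]. We use its result for the case without ceilings.

**Fact 1** ([1, Theorem 3]). *Let $b\in\mathbb N^n$. Suppose that each row $i$ puts its ones in $r_i$ columns where $b$ plus the current column sum vector is smallest. Then the final column sum vector $x$ satisfies $b+x\prec b+y$ for the column sum vector $y$ of every $(0,1)$-matrix with row sums $r$.*

By translation, the same holds for $b\in\mathbb Z^n$.

### B. Online Allocation and Resource Augmentation

Goel, Meyerson, and Plotkin [6] measured online load balancing by approximate majorization. Deo-Campo Vuong [7] and Banerjee, Deo-Campo Vuong, and Kleinberg [8] proved that greedy leveling is minimax optimal when each request is a discrete or continuous polymatroid, respectively. In those models, the choices open to a request do not depend on earlier decisions. Shared ceilings create such a dependence.

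Giving the online algorithm more capacity than its benchmark is a standard idea. Kalyanasundaram and Pruhs [9] obtained a constant ratio for online transportation with doubled capacities. Azar, Epstein, and van Stee [10] showed that, with additional machines, the makespan ratio approaches one exponentially fast. In both models, a request needs one server. Our lower bounds arise because a row needs several distinct columns, and the ratio approaches one only at the rate $1/\alpha$. We know of no earlier augmentation bounds for Problem (1).

### C. Majorization

We write $u\prec_w v$ if $S_k(u)\le S_k(v)$ for all $k$, and $u\prec v$ if, in addition, the totals agree. We use the standard threshold criterion [11]: for integer vectors,

$$
u\prec_w v\iff \sum_j(u_j-h)^+\le\sum_j(v_j-h)^+\quad\text{for all }h\in\mathbb Z.\tag{2}
$$

## III. Problem Formulation and Applications

Fix $n\ge2$. A *row-by-row algorithm* knows a base vector $b\in\mathbb N^n$ and a vector $c$ of positive integer ceilings. At step $i$, it learns $r_i\in\underline n$ and irrevocably fixes row $i$. It knows neither the later row sums nor the number $m$ of rows. It is promised that Problem (1) is feasible.

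Throughout, $x$ is the column sum vector produced by the algorithm. A vector $y$ is *feasible* if it is the column sum vector of a feasible matrix of Problem (1).

In EV charging, columns are time slots and rows are bookings that must be confirmed on arrival. In data storage, columns are data centers, and file $i$ needs replicas at $r_i$ different centers.

**Example 1.** Let $b=0$, $c=(2,2,4)$, and $r=(2,2,2,2)$. The rows $\{1,3\},\{1,3\},\{2,3\},\{2,3\}$ form a feasible matrix. Valley filling reaches the column sums $(2,2,2)$ after three rows, however it breaks ties. Only column 3 then has room, so the rule of [1, Section VI-C] cannot place the last row.

**Definition 1.** An algorithm is *$\alpha$-exact for $b$* if, on every instance with base vector $b$, it ensures $x\le\alpha c$ and $b+x\prec b+y$ for all feasible $y$.

**Definition 2.** An algorithm is *$(\alpha,\beta)$-competitive*, where $\alpha,\beta\ge1$, if it ensures $x\le\alpha c$ and

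$$S_k(b+x)\le\beta S_k(b+y)+\Gamma\quad\text{for all }k\in\underline n\text{ and all feasible }y,$$

with $\Gamma\ge0$ independent of $b$, $c$, and $r$. The *asymptotic ratio* $\beta_n(\alpha)$ is the infimum of the attainable $\beta$. We write $\beta_n^0(\alpha)$ when only $b=0$ is considered.

Definition 1 controls all Schur-convex costs at once, and Definition 2 controls all symmetric norms [11].

## IV. Limits of Row-by-Row Completion

The results of this section hold even if the algorithm may use entries in $[0,1]$. Since $S_k$ is convex, they also hold for randomized algorithms whose guarantees are required only in expectation.

Let $d(b)$ be the number of distinct values that remain in $b$ after one smallest element is deleted. Thus $d(b)=1$ if $b$ is constant, and $d(b)=n-1$ if its elements are distinct.

**Theorem 1.** *Suppose that any two unequal elements of $b$ differ by at least $n+1$. Every algorithm that is $\alpha$-exact for $b$ has $\alpha\ge d(b)+1$.*

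The proof, in Appendix B, uses a single scarce column. Whenever a longer row arrives, the benchmark frees that column by moving the earlier rows, which the algorithm cannot do. One might suspect that the increasing order of the rows is the only obstacle. However, the factor is unbounded even when all row sums agree.

**Proposition 1.** *Let $n=2s-1$ with $s\ge2$. There is a base vector for which $\alpha$-exactness requires $\alpha\ge1+\frac12+\dots+\frac1s$, even if every row sum is known to be $s$.*

The next theorem shows what remains impossible when we settle for an approximation.

**Theorem 2.**

1. *If $1\le\alpha\le2$, then $\beta_n^0(\alpha)\ge1+(2-\alpha)(n-1)$.*
2. *If $1\le\alpha<n$, then $\beta_n(\alpha)>1$.*
3. *For every $\alpha\ge1$,*
$$\sup_n\beta_n(\alpha)\ge1+\frac1{\lceil2\alpha\rceil-1}>1+\frac1{2\alpha}.$$

Proposition 1 and Theorem 2 are proven in Appendices C and D.

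## V. "Valley Filling" with "Peak-Shaving" Reserves

### A. A Common Scheme

Let $x^i$ be the column sum vector after step $i$, with $x^0=0$, and let $v^i=b+x^i$. The *level* of column $j$ at step $i$ is $v_j^{i-1}$. Each column has a *quota* $p_j$ and is *open* at step $i$ if $x_j^{i-1}<p_j$.

At step $i$, we form a set $A_i$ of at least $r_i$ columns that contains all open columns. The row then takes $r_i$ columns of $A_i$ with the lowest levels. Its *threshold* $\tau_i$ is the highest level taken. We call this scheme *restricted valley filling*.

A *cut* is a set $\{j:b_j\le\theta\}$ with $\theta\in\mathbb R$. The cuts form a chain from $\emptyset$ to $\underline n$.

### B. One Reserve for Each Cut

Our first algorithm runs peak shaving on a separate copy of the ceilings for every cut.

> **Algorithm 1**
>
> *Initialization:* Set $p=c$. For each nonempty cut $U$, set $w^U=(c_j)_{j\in U}$.
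>
> *Step $i$:*
> 1. For each nonempty cut $U$, pick $\min\{r_i,|U|\}$ largest elements of $w^U$. Let $P_i^U$ be the positions of the picked elements that are positive. Then decrease every picked element by one.
> 2. Let $A_i$ be the union of the open columns and all the sets $P_i^U$.
> 3. Put ones in $r_i$ columns of $A_i$ with the lowest levels.

**Theorem 3.** *For every $b\in\mathbb N^n$, Algorithm 1 is $(d(b)+1)$-exact. Its time complexity is $\mathcal O(d(b)mn)$.*

**Example 2.** In Example 1, the only reserve offers $\{1,3\},\{2,3\},\{1,3\},\{2,3\}$ in turn, if ties favor smaller indices. The first three rows give the column sums $(2,2,2)$, and the last row takes $\{2,3\}$. The result is $(2,3,3)\prec(2,2,4)$.

Smaller quotas handle the factors below two.

**Proposition 2.** *Let $1\le\alpha\le2$ and $\beta=1+(2-\alpha)(n-1)$. Run Algorithm 1 with the base vector replaced by $0$ and with $p=\lfloor(\alpha-1)c\rfloor$. This algorithm is $(\alpha,\beta)$-competitive for $b=0$ and $(\alpha,\beta+1)$-competitive for general $b\in\mathbb N^n$.*

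Theorem 3 and Proposition 2 are proven in Appendices E and F.

### C. One Reserve for All Cuts

For a factor independent of $n$, the cuts must share a reserve. We keep track of the cuts that the levels have not yet bridged.

**Definition 3.** Step $i$ *floods* a cut $U$ if $v_u^{i-1}<\tau_i$ for all $u\in U$. It *breaks* $U$ if

$$v_j^{i-1}\le\tau_i\le v_u^{i-1}$$

for some $u\in U$ and some $j\notin U$ that is open at step $i$. A cut is *intact* at step $i$ if no earlier step broke it. It is *live* at step $i$ if it is intact and contains an open column.

A cut that is live at some step is live at all earlier steps. The second algorithm lets a row flood a live cut only if the columns withheld inside the cut have small total ceiling, compared with the base load outside it.

> **Algorithm 2** (with an integer parameter $q\ge2$)
>
> *Initialization:* Set $g_j=\min\{2c_j,\lceil b_j/q\rceil\}$, $p=c+g$, and $w=(q+1)c$.
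>
> *Step $i$:*
> 1. List the columns by nonincreasing $w_j$. For a prefix $R$ with $|R|\ge r_i$, let $A(R)$ be the union of $R$ and the open columns, and let $\tau(R)$ be the $r_i$th lowest level in $A(R)$.
> 2. Let $R_i$ be the shortest such prefix satisfying
> $$c(U\setminus A(R))\le g(U^c)\tag{3}$$
> for every live cut $U$ whose levels are all below $\tau(R)$. Decrease $w$ by one on $R_i$.
> 3. Put ones in $r_i$ columns of $A_i=A(R_i)$ with the lowest levels, preferring open columns in ties.

The full list satisfies (3), so $R_i$ exists.

**Theorem 4.** *For every $b\in\mathbb N^n$ and every feasible $y$, Algorithm 2 ensures*

$$x\le(q+4)c\qquad\text{and}\qquad b+x\prec_w b+y+\lceil b/q\rceil .$$

*In particular, it is $(q+4,\,1+1/q)$-competitive with $\Gamma=n$.*

The proof is in Appendix G. Its main step shows that $w$ never becomes negative.

## VI. Comparative Analysis and Generalization

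Sections IV and V combine as follows.

**Corollary 1.**

1. *If unequal elements of $b$ differ by at least $n+1$, the least factor permitting exactness for $b$ is $d(b)+1$. In particular, it is $2$ for constant $b$.*
2. *The least factor permitting exactness for all $b\in\mathbb N^n$ is $n$. Moreover, $\beta_n(\alpha)=1$ if and only if $\alpha\ge n$.*
3. *For $1\le\alpha\le2$, we have $\beta_n^0(\alpha)=1+(2-\alpha)(n-1)$ and $\beta_n^0(\alpha)\le\beta_n(\alpha)\le\beta_n^0(\alpha)+1$.*
4. *For $0<\varepsilon<1$, the bound $\sup_n\beta_n(\alpha)\le1+\varepsilon$ fails if $1\le\alpha\le1/(2\varepsilon)$ and holds if $\alpha\ge\lceil1/\varepsilon\rceil+4$.*

At $\alpha=1$ and $b=0$, the best ratio is $n$, which every feasible matrix achieves. Under the original ceilings, a row-by-row algorithm therefore has no nontrivial worst-case ratio. A ratio independent of $n$ becomes possible exactly at $\alpha=2$.

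Section VI-C of [1] also proposes flattening $f-x$ subject to $x\le c$, for a reference vector $f$ unrelated to $c$. Majorization is invariant under negation and under adding a constant vector, so this is Problem (1) with $b_j=f_{[1]}-f_j$. The results on exactness apply to it as well.

## VII. Conclusions

Valley filling and peak shaving are each optimal without lookahead, but no row-by-row rule solves the problem that combines their base loads and ceilings. We found the exact worst-case enlargement of the ceilings that restores optimality, the exact threshold for a bounded ratio, and the order of the enlargement needed for the ratio $1+\varepsilon$.

Three quantities remain undetermined. One is the leading constant in Corollary 1, part 4. Another is $\sup_n\beta_n(2)$, which our bounds place in $[4/3,2]$. The last is the optimal factor for identical row sums.

## Appendix

### A. Useful Lemmas

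Lemmas 1 and 2 apply to any restricted valley filling with $b\in\mathbb Z^n$, quotas in $\mathbb N\cup\{\infty\}$, and arbitrary tie-breaking. We repeatedly use two facts: no column above the threshold is taken, and every column of $A_i$ below the threshold is taken. "Step $m+1$" refers to the final state.

**Lemma 1.** *Write $j\trianglelefteq_i l$ if every cut that is intact at step $i$ and contains $l$ also contains $j$. If $l$ is open at step $i$ and $j\trianglelefteq_i l$, then $v_j^{i-1}\le v_l^{i-1}+1$.*

*Proof.* We use induction on $i$. For $i=1$, the relation means $b_j\le b_l$. Now let $l$ be open at step $i+1$, and hence at step $i$, and let $j\trianglelefteq_{i+1}l$.

Suppose first that $j\trianglelefteq_i l$. The inequality can be lost only if $v_j^{i-1}=v_l^{i-1}+1$ and step $i$ takes $j$. But then $l$ is below the threshold and is taken too.

Otherwise, some cuts intact at step $i$ contain $l$ but not $j$, and step $i$ breaks all of them. Let $U^-$ and $U^+$ be the smallest and the largest of these cuts.

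Since $U^-$ is broken, some $u\in U^-$ has $v_u^{i-1}\ge\tau_i$. The cut $U^-$ is the smallest intact cut containing $l$, so $u\trianglelefteq_i l$. By induction, $v_l^{i-1}\ge\tau_i-1$, and therefore $v_l^i\ge\tau_i$.

Since $U^+$ is broken, some open $j'\notin U^+$ has $v_{j'}^{i-1}\le\tau_i$. An intact cut containing $j'$ strictly contains $U^+$, so it contains $j$ by maximality. Thus $j\trianglelefteq_i j'$ and $v_j^{i-1}\le\tau_i+1$. It follows that $v_j^i\le\tau_i+1\le v_l^i+1$. ∎

For a nonempty cut $U$, let $F(U)$ be the set of steps at which $U$ is live and flooded. Such a step takes all of $A_i\cap U$, so it places exactly $r_i-|A_i\cap U|\ge0$ ones outside $U$. The next lemma is a cut certificate in the spirit of Gale's flow argument [2].

**Lemma 2.** *Let $z\in\mathbb N^n$ satisfy $z\le p$ and $z(\underline n)\ge\sum_ir_i$. If*

$$\sum_{i\in F(U)}\bigl(r_i-|A_i\cap U|\bigr)\le z(U^c)\tag{4}$$

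*for every nonempty cut $U$, then $b+x\prec_w b+z$.*

*Proof.* Fix $h\in\mathbb Z$ and put $e_j=(h-b_j)^+$. Call a one *high* if it is placed in a column whose level is already at least $h$. The number of high ones is $E=\sum_j(x_j-e_j)^+$. For $s\ge0$, we have $(b_j+s-h)^+=(b_j-h)^++(s-e_j)^+$. By (2), it therefore suffices to prove $E\le\sum_j(z_j-e_j)^+$.

Assume $E>0$, and let $t$ be the last step that places a high one. Then $\tau_t\ge h$. Let $L$ be the set of columns that are open and have level at most $h-2$ at step $t$. Let $U$ be the smallest cut that is intact at step $t$ and contains $L$.

If $L$ is empty, so is $U$. Otherwise, $U$ is live through step $t$, and it is the smallest intact cut containing some $l\in L$. By Lemma 1, all levels in $U$ are at most $h-1$ at step $t$, and hence at all earlier steps. In either case, every high one lies outside $U$ and is placed by a step that floods $U$. In particular, step $t$ floods $U$.

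Next, let $j\notin U$. If $j$ is not open at step $t$, then $x_j^t\ge p_j$. If it is open, then $v_j^{t-1}\ge h-1$, and $\tau_t\ge h$ gives $v_j^t\ge h$. So $x_j^t\ge\min\{p_j,e_j\}$.

Mark the first $\min\{p_j,e_j\}$ ones of each column $j\notin U$. Marked ones are not high, and they are placed in open columns by step $t$ at the latest. A step $i<t$ that places a marked one floods $U$, since otherwise it would break $U$. Thus all high and all marked ones are placed outside $U$ by steps $i\le t$ that flood $U$. By (4), or by the bound on $z(\underline n)$ if $U=\emptyset$,

$$E+\sum_{j\notin U}\min\{p_j,e_j\}\le z(U^c).$$

Finally, $z_j\le p_j$ implies $z_j-\min\{p_j,e_j\}\le(z_j-e_j)^+$. ∎

The last lemma serves the lower bounds. Because the input may stop at any time, it applies to every prefix of an instance.

**Lemma 3.** *Suppose that a feasible $y$ vanishes on a set $H$ and that the columns of $H$ carry $|H|$ largest elements of $b+y$. Then an $(\alpha,\beta)$-competitive algorithm has $x(H)\le(\beta-1)b(H)+\Gamma$, and an $\alpha$-exact algorithm has $x(H)=0$.*

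*Proof.* The case $H=\emptyset$ is trivial. Otherwise, $b(H)+x(H)\le S_{|H|}(b+x)$, while $S_{|H|}(b+y)=b(H)$. ∎

### B. Proof of Theorem 1

Let $U_1\subset\dots\subset U_D$ be the nonempty cuts, with sizes $n_1<\dots<n_D$, and assume $1\in U_1$. Set $c_1=1$ and $c_j=n+1$ for $j\ne1$. If $n_1\ge2$, begin with $n_1$ rows of sum one. In all cases, continue with rows of sums $n_1,\dots,n_D$. There are at most $n+1$ rows.

If the initial unit rows are present, they can be placed one per column of $U_1$. The smallest element of $b+y$ is then $b_1+1$, so majorization forces $x_1\ge1$ at that point.

Now stop at the row of sum $n_k$. Place it on $U_k$, and place all earlier rows, which are shorter, inside $U_k\setminus\{1\}$. This matrix is feasible. By the gap assumption, Lemma 3 applies with $H=U_k^c$. Hence the algorithm must place this row on $U_k$ too, which adds one to $x_1$.

In total, $x_1\ge D+1$ if $n_1\ge2$, and $x_1\ge D$ otherwise. In both cases, $x_1\ge(d(b)+1)c_1$. ∎

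### C. Proof of Proposition 1

Let $C=s!$. Take a set $G$ of $s$ columns with base $0$ and ceiling $C$. Add columns $j_1,\dots,j_{s-1}$, where $j_k$ has base $ksC$ and ceiling $sC$. Put $m_k=sC/(s-k)$ for $0\le k<s$, and present $m_{s-1}$ rows of sum $s$.

The first $m_k$ rows can each use $j_1,\dots,j_k$ and $s-k$ columns of $G$, chosen cyclically. This matrix is feasible, and the used columns end at levels at most $(k+1)sC$. By Lemma 3, the algorithm avoids $j_{k+1},\dots,j_{s-1}$ in these rows, so each of them puts at least $s-k$ units in $G$. Therefore

$$\alpha sC\ge x(G)\ge sC+\sum_{k=1}^{s-1}(m_k-m_{k-1})(s-k)=sC\sum_{k=1}^{s}\frac1k.\qquad∎$$

### D. Proof of Theorem 2

In each part, $C$ is an integer that tends to infinity.

*1)* Take $b=0$ and $c=(C,\dots,C,(n+1)C)$. Present $nC$ unit rows and then $C$ rows of sum $n$. This instance is feasible, since all unit rows can go to column $n$. The last $C$ rows use every column, so after the unit rows we must have $x_j\le(\alpha-1)C$ for all $j<n$. At that point,

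$$x_n\ge nC-(n-1)(\alpha-1)C=\bigl(1+(2-\alpha)(n-1)\bigr)C.$$

For the unit rows alone, $y=(C,\dots,C)$ is feasible. Comparing $S_1$ proves the claim.

*2)* Take $b_j=(j-1)nC$, $c_1=C$, and $c_j=nC$ for $j>1$. In phase $k=1,\dots,n$, present $C$ rows of sum $k$. After phase $k$, a feasible matrix places this phase on $\{1,\dots,k\}$ and the earlier phases inside $\{2,\dots,k\}$. Lemma 3 with $H=\{k+1,\dots,n\}$ gives $x(H)\le(\beta-1)n^3C+\Gamma$.

Phase $k$ thus adds at least $C-(\beta-1)n^3C-\Gamma$ to $x_1$. Summing over the phases and using $x_1\le\alpha C$ gives $\beta\ge1+(n-\alpha)/n^4$.

*3)* Put $D=\lceil2\alpha\rceil-1$. Fix an integer $M\ge2$, and let

$$N=M^D,\qquad \eta=\Bigl(\frac M{M-1}\Bigr)^2,\qquad m_k=C(1+M+\dots+M^k).$$

Group $G_0$ has $N$ columns with base $B_0=0$ and ceiling $C$. For $1\le k\le D$, group $G_k$ has $N/M^{k-1}$ columns with base $B_k=m_0+\dots+m_{k-1}$ and ceiling $m_D$. Since $B_k\le\eta CM^{k-1}$, we have $b(G_k)\le\eta CN$.

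Let $s_k=|G_1|+\dots+|G_k|$, with $s_0=0$. In phase $k=0,\dots,D$, present $CM^k$ rows of sum $s_k+N/M^k$. For $k<D$, this sum equals $s_{k+1}$.

After phase $k$, the following matrix is feasible. Each row of a phase $a<k$ occupies $G_1\cup\dots\cup G_{a+1}$. Each row of phase $k$ occupies $G_1\cup\dots\cup G_k$ and $N/M^k$ columns of $G_0$, chosen cyclically. Every column of $G_0$ then receives exactly $C$ ones, and all used columns end at levels at most $B_k+m_k$. Hence Lemma 3 applies to $H=G_{k+1}\cup\dots\cup G_D$ and gives

$$x(H)\le(\beta-1)\eta(D-k)CN+\Gamma .$$

The rows of phase $k$ place at least $CN$ units in $G_0\cup H$. Subtracting the bound on $x(H)$ and summing over the phases, we obtain

$$\alpha CN\ge x(G_0)\ge(D+1)\Bigl(CN-\tfrac12(\beta-1)\eta DCN-\Gamma\Bigr).$$

Let $C\to\infty$. Since $\alpha\le(D+1)/2$, it follows that $\beta-1\ge1/(\eta D)$. Finally, let $M\to\infty$. ∎

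### E. Proof of Theorem 3

Fix a feasible matrix with column sum vector $y$, and fix a nonempty cut $U$. Restrict its rows to $U$, and pad row $i$ to $\min\{r_i,|U|\}$ ones. The padded matrix has column sums $s'_j\ge y_j$ for $j\in U$.

Let $s_j$ count how often the reserve $w^U$ picks column $j$. Fact 1, with the base vector $(-c_j)_{j\in U}$, gives $c-s\prec c-s'$ on $U$. Column $j$ belongs to exactly $\min\{c_j,s_j\}$ of the sets $P_i^U$. By (2),

$$\sum_i|P_i^U|=c(U)-\sum_{j\in U}(c_j-s_j)^+\ge c(U)-\sum_{j\in U}(c_j-s'_j)^+\ge y(U).\tag{5}$$

We always have $|P_i^U|\le r_i$. For $U=\underline n$, inequality (5) thus forces $|P_i^U|=r_i$ for all $i$. Hence $|A_i|\ge r_i$, whatever the quotas are.

For a general $U$, the inclusion $P_i^U\subseteq A_i\cap U$ and (5) give

$$\sum_{i\in F(U)}\bigl(r_i-|A_i\cap U|\bigr)\le\sum_i\bigl(r_i-|P_i^U|\bigr)\le y(U^c).$$

Lemma 2 with $z=y$ yields $b+x\prec_w b+y$. The totals agree, so $b+x\prec b+y$.

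Column $j$ receives at most $c_j$ ones while it is open, and at most $c_j$ further ones through each reserve. The reserve of a singleton cut $\{j\}$ contributes no further ones, because it offers $j$ only during the first $c_j$ steps, when $j$ is still open. Exactly $d(b)$ cuts have two or more columns, so $x\le(d(b)+1)c$.

With linear-time selection, each step costs $\mathcal O(d(b)n)$. ∎

### F. Proof of Proposition 2

Put $\gamma=\alpha-1$ and $T=\sum_ir_i$. By Appendix E, the algorithm is well defined. It has one reserve, so $x\le p+c\le\alpha c$. Its only cuts are $\emptyset$ and $\underline n$, so Lemma 1 at the final state gives $x_j\ge\min\{p_j,x_{[1]}-1\}$ for all $j$.

Fix a feasible $y$ and an index $k$, and let $h=\gamma y_{[k]}$. If $x_{[1]}\le h+1$, then $S_k(x)\le\gamma S_k(y)+n$. Otherwise, $x_j\ge\min\{\gamma y_j,h\}-1$ for all $j$, and the $n-k$ smallest elements of $x$ sum to at least $\gamma(T-S_k(y))-n$. In both cases,

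$$S_k(x)\le\gamma S_k(y)+(1-\gamma)T+n\le\beta S_k(y)+n,$$

where we used $T\le nS_k(y)$.

For general $b\in\mathbb N^n$, we have $S_k(b+x)\le S_k(b)+S_k(x)$, and both $S_k(b)$ and $S_k(y)$ are at most $S_k(b+y)$. ∎

### G. Proof of Theorem 4

Fix a feasible $y$. Row $i$ of the corresponding matrix has at least $r_i-|K|$ ones outside any set $K$. Thus, for every set $I$ of rows,

$$\sum_{i\in I}(r_i-|K|)\le y(K^c).\tag{6}$$

*1) Flatness.* Let $U$ be a nonempty cut with $F(U)\ne\emptyset$. Choose $i_0\in F(U)$ minimizing $|A_{i_0}\cap U|$, and put $K=A_{i_0}\cap U$. By (6) and (3),

$$\sum_{i\in F(U)}\bigl(r_i-|A_i\cap U|\bigr)\le y(K^c)\le y(U^c)+c(U\setminus A_{i_0})\le(y+g)(U^c).$$

Lemma 2 with $z=y+g\le p$ gives $b+x\prec_w b+y+g$, and $g\le\lceil b/q\rceil$. Consequently,

$$S_k(b+x)\le S_k(b+y)+S_k(b)/q+n\le(1+1/q)S_k(b+y)+n.$$

*2) Unused offers.* Call step $i$ *extended* if $|R_i|>r_i$. Let $R_i^-$ denote $R_i$ without its last column. At an extended step, $R_i^-$ violates (3). So some live cut $U_i$ has all its levels below $\tau(R_i^-)$ and satisfies

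$$c\bigl(U_i\setminus A(R_i^-)\bigr)>g(U_i^c).\tag{7}$$

We say that an extended step *wastes* the columns of $R_i$ that its row does not take. It wastes at least $|R_i|-r_i$ columns.

Fewer than $r_i$ columns of $A(R_i^-)$ lie below $\tau(R_i^-)$. Hence at most $r_i$ columns of $A_i$ do, and the row takes all of them. Let $\lambda_i$ be the lowest level of an open column at step $i$, or $\infty$ if none is open. This quantity is nonnegative and nondecreasing in $i$. At an extended step, $\lambda_i<\tau(R_i^-)$ because $U_i$ is live. Therefore, if step $i$ wastes $j$, then

$$j\notin U_i,\qquad v_j^i=v_j^{i-1}>\lambda_i,\qquad\lambda_{i+1}\ge\lambda_i+1.\tag{8}$$

We claim that column $j$ is wasted at most $b_j$ times. Let $s$ be the last step that wastes it, and put $\phi_i=(v_j^{i-1}-\lambda_i)^+$ for $i\le s$. Then $\phi_1\le b_j$.

Suppose that $\phi_{i+1}>\phi_i$ for some $i<s$. Then step $i$ takes $j$, with $v_j^{i-1}\ge\lambda_i$ and $\lambda_{i+1}=\lambda_i$. Some open column of level $\lambda_i$ is therefore not taken, so $v_j^{i-1}=\tau_i=\lambda_i$. By the tie rule, $j$ is open at step $i$. The cut $U_s$ excludes $j$ and contains an open column, whose level is at least $\lambda_i$. Step $i$ thus breaks $U_s$, although $U_s$ is live at step $s$. This is a contradiction.

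Hence $\phi_i$ never increases. By (8), it is positive at each step that wastes $j$, and it drops after each such step before $s$. This proves the claim.

*3) The reserve stays nonnegative.* Let $w^i$ be the reserve after step $i$. Suppose that $t$ is the first step after which it has a negative element. Then $w^{t-1}\ge0$, and the last column of $R_t$ has reserve zero.

Through step $t$, column $j$ belongs to at most $(q+1)c_j+1\le2qc_j$ of the sets $R_i$. Together with part 2, this shows that

$$j\text{ is wasted at most }\min\{b_j,2qc_j\}\le qg_j\text{ times through step }t.\tag{9}$$

The vector $-w^i$ itself evolves by restricted valley filling. Its base vector is $-(q+1)c$, its quotas are infinite, and its row sums are $|R_i|$. Among the cuts of this auxiliary process that are intact at step $t$, let $K$ be the largest on which $w^{t-1}$ is positive. The set $K$ may be empty, but $W=K^c$ is not.

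For $l\in W$, the smallest intact auxiliary cut containing $l$ strictly contains $K$. It therefore contains a column of reserve zero, and Lemma 1 gives $w_l^{t-1}\le1$. Since $R_t$ contains every column of positive reserve, $w^t\le0$ on $W$, with at least one negative element. Thus

$$\sum_{i\le t}|R_i\cap W|>(q+1)c(W).\tag{10}$$

Let $I$ be the set of steps $i\le t$ at which $R_i$ meets $W$. For $i\in I$, every column of $K$ has a strictly larger reserve than the last column of $R_i$. For $i=t$, this follows from the choice of $K$. For $i<t$, it holds because step $i$ did not break $K$ in the auxiliary process. Hence

$$K\subseteq R_i^-\quad\text{and}\quad|R_i\cap W|=|R_i|-|K|\qquad\text{for all }i\in I.\tag{11}$$

Combining (10), (11), and (6) with $y(W)\le c(W)$, we get

$$\sum_{i\in I}\bigl(|R_i|-r_i\bigr)>q\,c(W).\tag{12}$$

In particular, $I$ contains extended steps. Among these, choose $a$ with the smallest cut $U_a$. Cuts are nested, so by (8), every column wasted by a step in $I$ lies outside $U_a$. By (9) and (7),

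$$\sum_{i\in I}\bigl(|R_i|-r_i\bigr)\le q\,g(U_a^c)<q\,c\bigl(U_a\setminus A(R_a^-)\bigr)\le q\,c(W),$$

where the last inequality uses $K\subseteq R_a^-$. This contradicts (12).

So each column $j$ belongs to at most $(q+1)c_j$ of the sets $R_i$. It receives at most $p_j\le3c_j$ ones while it is open, and every later one requires $j\in R_i$. Hence $x\le(q+4)c$. ∎
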